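# Hot starts without refactorization for model predictive control

Claude

*Autonomous unpublished manuscript*

Active-set solvers for model predictive control (MPC) pass an updated Cholesky factor from one sample to the next. We ask how long this can continue in floating-point arithmetic. Suppose that released variables are appended as last columns and blocked variables are removed by Givens rotations. In the absence of breakdown, underflow and overflow, the scaled backward error then stays $O(n\epsilon)$ after any number of updates, where $n$ is the dimension and $\epsilon$ the unit roundoff. This is the order of a fresh factorization, and breakdown is excluded by a condition of the same form. Every other rule that chooses the position of a released variable from the indices alone, and moves it there by rotations, drifts: in IEEE arithmetic its error can grow linearly to over 15% on a matrix with condition number below 3. For the usual terminal weights, we also show how to shift the factor along the horizon at quadratic cost and without drift.

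**Keywords:** quadratic programming; model predictive control; Cholesky factor updates; rounding errors

**AMS Subject Classification:** 90C20; 65G50; 65F05

## 1. Introduction

This paper deals with the linear algebra behind the problems

$$
\min_{\underline z\le z\le\bar z}\ \tfrac12 z^\top Hz+h(x)^\top z, \tag{1}
$$

where $H$ is a fixed $n\times n$ symmetric positive-definite (SPD) matrix and only the parameter $x$ changes. In MPC, one such problem is solved at every sample for as long as the plant runs.

The proportioning with second-order information (PSOI) algorithm of Šantin, Jarošová, Havlena and Dostál [16] solves (1) by an active-set strategy. Its Newton steps use the Cholesky factor of $H_{\mathcal F\mathcal F}$, where $\mathcal F$ lists the free variables. The factor is updated when $\mathcal F$ changes and is kept for the next sample, which is called a *hot start*. The implementation uses single precision. After a full Newton step, it takes the free gradient to be zero without evaluating it [16, Section 4.5], so its stopping test would not notice an inaccurate factor.

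This leads to our question: *for how long can the factor be reused?* With the sampling period of 50 ms in [16] and one update per sample, the number of updates reaches $1/\epsilon=2^{24}$ in under ten days. An error bound proportional to that number is of little use to a controller.

The updates themselves are classical [7]. The stability of updating orthogonal factorizations was studied by Daniel et al. [3] and Paige [13]. Stewart [18] analysed whole sequences of Cholesky updates and downdates, with a bound that grows with the length of the sequence. Growth can be prevented by exponential forgetting [17], by interlaced reorthogonalization [11], or by exact arithmetic [5]. The first changes the matrix, and the other two need extra work. Powell [15] observed that an update can erase old errors in the row and column that it replaces. That observation does not control the entries of variables that stay free forever.

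In embedded MPC, the dual solver of Arnström, Bemporad and Axehill [2] also reuses factors between samples. The certification method of [1] accounts for update errors by replaying the updates along each sequence of working sets. It gives no a priori bound for an unlimited hot-started run. Low-rank modifications of Riccati factorizations are developed in [12,14].

We show that the answer depends on a detail that [16] does not specify, namely where a released variable is placed in the factor. Excluding underflow and overflow, we obtain three results.

1. **Appending does not drift.** Let released variables be placed last, and let $n\epsilon\le1/400$. Unless a breakdown has occurred, the computed factor $T$ satisfies
$$
|(T^\top T-H_{\mathcal F\mathcal F})_{ij}|\le 44\,n\epsilon\sqrt{H_{ii}H_{jj}}
$$
after any sequence of active-set changes. No breakdown occurs if $44n^2\epsilon\,\kappa(H)<1$, where $\kappa$ is the spectral condition number (Theorem 6.3). Up to constants, these are Demmel's guarantees for a single factorization [4].

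2. **The factor can follow the shifted warm start.** For Lyapunov and Riccati terminal weights, a shift costs $O(n_un^2)$ flops, where $n_u$ is the number of inputs. The error remains $O(n\epsilon)$ for all time (Algorithm 1 and Theorem 6.3).

3. **Other insertion rules drift.** If new variables are rotated into other positions, the error is governed by how often a variable is overtaken. Every rule that depends only on the current list and the entering index, other than appending, drifts linearly on an explicit matrix (Theorem 7.1). This includes keeping $\mathcal F$ sorted.

We know of no earlier bound for these updates that is independent of their number.

Sections 2 and 3 recall the MPC problem and the structure of its Hessian. Section 4 describes the elementary operations, and Section 5 assembles them into an algorithm. Its accuracy is proved in Section 6, and other insertion rules are examined in Section 7.

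## 2. Model predictive control

As in [16], the controller minimizes

$$
\tfrac12x_N^\top Px_N+\tfrac12\sum_{k=0}^{N-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big) \tag{2}
$$

subject to $x_{k+1}=Ax_k+Bu_k$, $x_0=x\in\mathbb R^{n_x}$, and simple bounds on $u_k\in\mathbb R^{n_u}$. The weights $P,Q$ are positive semi-definite and $R$ is SPD.

*Remark 1.* A warm start usually moves the previous input sequence one stage forward, which also moves the free set. If $n_u=1$ and free and saturated stages alternate, the old and new free sets are disjoint. Updating the factor index by index then takes $\Theta(n^3)$ flops, even when the shifted guess is correct.

## 3. Problem formulation

Eliminating the states gives (1) with $z=(u_0,\dots,u_{N-1})$ and $n=Nn_u$. Put $P_N=P$ and $P_k=Q+A^\top P_{k+1}A$. The $n_u\times n_u$ blocks of $H$ are

$$
H^{ab}=B^\top P_{a+1}A^{a-b}B+\delta_{ab}R,\qquad 0\le b\le a\le N-1.
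$$

Whenever the factor is shifted, we assume that

$$
W:=Q+A^\top PA-P=V^\top V,\qquad V\in\mathbb R^{r\times n_x}. \tag{3}
$$

This covers three common choices:

- The Lyapunov weight gives $W=0$ and $r=0$.
- The Riccati weight gives $W=A^\top PB(R+B^\top PB)^{-1}B^\top PA$, so $r\le n_u$.
- The weight $P=Q$ gives $W=A^\top QA$, so $r\le n_x$.

The following identity is a displacement structure in the sense of [9]. For $r=0$ it says that $H$ is block Toeplitz, which is known [10].

**Lemma 3.1.** *Assume (3), and let $w^1,\dots,w^r\in\mathbb R^n$ be the rows of $V[A^{N-1}B,\dots,AB,B]$. Then*

$$
H_{i-n_u,\,j-n_u}=H_{ij}+\sum_{l=1}^r w^l_iw^l_j,\qquad n_u<i,j\le n. \tag{4}
$$

*Proof.* The recursion gives $P_a-P_{a+1}=(A^{N-1-a})^\top WA^{N-1-a}$. Hence, for $1\le b\le a\le N-1$,

$$
H^{a-1,b-1}-H^{ab}=B^\top(P_a-P_{a+1})A^{a-b}B=(VA^{N-1-a}B)^\top(VA^{N-1-b}B).
$$

The other blocks follow by symmetry. ■

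## 4. Basic ingredients

All norms are Euclidean or spectral. For a symmetric $G$ with positive diagonal, let $\lambda(G)$ be the largest number such that $G\succeq\lambda(G)\operatorname{diag}(G)$. Then $\lambda(G)\le1$, and $\lambda(H_{\mathcal F\mathcal F})\ge\lambda(H)\ge1/\kappa(H)$.

### 4.1 Arithmetic

We use binary floating-point arithmetic with unit roundoff $\epsilon=2^{-d}$, $d\ge24$. Each arithmetic operation and square root is rounded to nearest. Underflow and overflow are assumed not to occur.

Put $\gamma_k=k\epsilon/(1-k\epsilon)$. A product of $k$ factors $(1+\delta)^{\pm1}$ with $|\delta|\le\epsilon$ differs from $1$ by at most $\gamma_k$. Also, $(1+\gamma_j)(1+\gamma_k)\le1+\gamma_{j+k}$ [8, Chapter 3].

We store an ordered list of $m$ variables and an upper triangular $m\times m$ matrix $T$ with nonzero diagonal. The column of variable $i$ is $t_i$. For the analysis, we also follow a *target matrix* $G$, which $T^\top T$ would equal in exact arithmetic.

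### 4.2 Appending a column

The operation APPEND borders $G$ with a floating-point column $a$ and a floating-point diagonal entry $c>0$. It solves $T^\top s=a$ by substitution and evaluates $\zeta=c-s_1^2-\dots-s_m^2$ from left to right. If $\zeta\le0$, it *breaks down*. Otherwise it adds the last column $t=(s,\sqrt\zeta)$, padding the old columns with a zero.

By the standard analysis of substitution [8, Lemma 8.4], the computed quantities satisfy

$$
|a_i-t_i^\top s|\le\gamma_m\|t_i\|\|s\|,\qquad
(1+\theta_0)\zeta=c-\sum_{l=1}^m(1+\theta_l)s_l^2,\quad|\theta_l|\le\gamma_m. \tag{5}
$$

If $\zeta>0$, rounding the square root gives

$$
\big|c-\|t\|^2\big|\le\gamma_{m+2}\|t\|^2. \tag{6}
$$

These estimates hold for the stored $T$, however inaccurate it may be.

### 4.3 Rotations

A rotation in the plane $(l,l+1)$ is determined by the entries $(\alpha,\beta)\ne0$ of a pivot column in these two rows. One computes

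$$
\rho=\sqrt{\alpha^2+\beta^2},\qquad C=\alpha/\rho,\qquad S=\beta/\rho .
$$

The pivot pair becomes $(\rho,0)$, and every other pair $(y_1,y_2)$ becomes $(Cy_1+Sy_2,\ Cy_2-Sy_1)$. The *associated exact rotation* is the orthogonal matrix defined by the same stored pair $(\alpha,\beta)$.

**Lemma 4.1.** *For each pair $y$, including the pivot pair, the computed result differs from the exactly rotated pair by at most $\gamma_8\|y\|$.*

*Proof.* The ratio of the computed $\rho$ to the exact one lies in $[(1-\epsilon)^2,(1+\epsilon)^2]$, which settles the pivot pair. In any other pair, each of the four products also meets one division, one multiplication and one addition. Its relative error is therefore at most $\gamma_5$. The matrix $\begin{pmatrix}|C|&|S|\\|S|&|C|\end{pmatrix}$ of exact coefficients has norm at most $\sqrt2$, and $\sqrt2\gamma_5\le\gamma_8$. ■

### 4.4 Deleting and updating

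The operation DELETE removes the variable at position $k$ from the list and from $G$, and removes its column from $T$. It restores triangular form by rotations in the planes $(k,k+1),\dots,(m-1,m)$.

The operation UPDATE replaces $G$ by $G+ww^\top$ for a floating-point vector $w$. It places $w^\top$ on top of $T$ and rotates in the planes $(1,2),\dots,(m,m+1)$.

Both operations discard the last row, which has become zero. Neither can break down, because each $\beta$ is an old diagonal entry. The period from the APPEND of a variable to its DELETE is called a *stay*. A stay may be infinite.

## 5. Algorithm

Algorithm 1 maintains the factor for PSOI, or for any other active-set method for (1). Hats denote data rounded entrywise to working precision. The shift is optional.

---

**Algorithm 1.** Maintenance of the factor. Start with $\mathcal F$ and $T$ empty.

- *When index $j$ becomes free:* APPEND with $a=\hat H_{\mathcal Fj}$ and $c=\hat H_{jj}$.
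- *When a free index becomes active:* DELETE it.
- *To solve a face problem with free gradient $g$:* solve $T^\top y=g$ and $Tp=y$.
- *To shift at a new sample, assuming (3):*
  1. DELETE the indices $i\le n_u$.
  2. For $l=1,\dots,r$, UPDATE with $\hat w^l_{\mathcal F}$.
  3. Subtract $n_u$ from every index in $\mathcal F$.
  4. APPEND the free indices of the new last stage.

---

By Lemma 3.1, $T^\top T=H_{\mathcal F\mathcal F}$ is preserved in exact arithmetic with exact data.

### 5.1 Computational complexity and memory requirements

Each elementary operation costs $O(n^2)$ flops. A shift therefore costs $O((n_u+r)n^2)$ flops for any pattern of saturation. It needs $rn$ additional read-only numbers. The factor is never recomputed, and no second copy of it is kept.

## 6. Accuracy

The analysis rests on the fact that a column never moves towards the end of the list. Deletions behind it do not touch it, and fewer than $n$ deletions can occur ahead of it. This alone would give a bound of order $n^2\epsilon$. To reach order $n\epsilon$, we regroup rotations from different operations into stages of disjoint rotations. Gentleman [6] introduced this device for a single QR factorization.

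Fix two instants within one stay of a variable, and give the rows permanent numbers. At the first instant they are $1,\dots,m$. Rows placed on top by successive UPDATEs are numbered $0,-1,\dots$. A row added by APPEND takes the number following that of the current last row. All columns are padded with zeros to a common length.

Let $v$ be the column of the variable at the first instant, extended in rows $0,-1,\dots$ by the entries that it will receive from the intervening UPDATEs. Let $\hat v$ be its column at the second instant. Let $\Theta$ be the product of the exact rotations associated with *all* rotations between the two instants. The orthogonal matrix $\Theta$ is the same for all variables.

**Lemma 6.1.** *Suppose that the variable has position $p$ at the first instant and that at most $K$ UPDATEs intervene. Put $\nu=2p+K-2$ and assume $8\nu\epsilon<1$. Then, for any number of APPENDs and DELETEs,*

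$$
\|\Theta^\top\hat v-v\|\le\gamma_{8\nu}\|v\|. \tag{7}
$$

*Proof.* Call an UPDATE, or a DELETE ahead of the variable, a *sweep*. There are at most $p-1+K$ sweeps. Each reduces the number of the row containing the diagonal entry of the column by one. After sweep $\sigma$, the column is therefore supported on rows numbered at most $p-\sigma$.

In sweep $\sigma$, the rotations that act on the column lie in the planes $(l,l+1)$ with

$$
l=k_\sigma,\dots,p-\sigma,\qquad k_\sigma\ge1-\sigma .
$$

Call these rotations *relevant*, and let $\Theta_0$ be their exact product. Every other rotation between the relevant rotations of sweeps $\sigma$ and $\sigma+1$ involves only rows numbered above $p-\sigma$. This also holds before the first sweep, with $\sigma=0$, and after the last.

Now undo the exact rotations in reverse order, starting from $\hat v$. The other rotations just described fix every vector supported on rows at most $p-\sigma$. Undoing the relevant rotations of sweep $\sigma$ turns such a vector into one supported on rows at most $p-\sigma+1$. By induction,

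$$
\Theta^\top\hat v=\Theta_0^\top\hat v. \tag{8}
$$

By Lemma 4.1, each computed relevant rotation acts on this column as its exact rotation plus a matrix of norm at most $\gamma_8$, supported on the same $2\times2$ block. Thus $\hat v$ is the product of these perturbed rotations applied to $v$.

Assign rotation $(\sigma,l)$ to stage $l+2\sigma$. Suppose that $(\sigma,l)$ precedes $(\sigma',l')$ and that their planes overlap. Then either $\sigma'=\sigma$ and $l'=l+1$, or $\sigma'>\sigma$ and $l'\ge l-1$. In both cases $l'+2\sigma'>l+2\sigma$. So the planes within one stage are disjoint, and sorting the product by stages exchanges only commuting factors.

Each stage is an orthogonal matrix plus a block diagonal perturbation of norm at most $\gamma_8$. The stage numbers satisfy

$$
2\le\sigma+1\le l+2\sigma\le p+\sigma\le2p+K-1,
$$

so there are at most $\nu$ stages. Consequently,

$$
\|\hat v-\Theta_0v\|\le\big((1+\gamma_8)^\nu-1\big)\|v\|\le\gamma_{8\nu}\|v\|.
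$$

Together with (8), this proves (7). ■

We can now bound the error of the whole factor.

**Theorem 6.2.** *Consider any sequence of APPENDs, DELETEs and UPDATEs that starts with the empty list. Suppose that the list never has more than $M$ variables, that no stay contains more than $K$ UPDATEs, and that*

$$
\omega:=40(M+K)\epsilon\le1/10 .
$$

*(i) As long as no breakdown has occurred, all variables $i,j$ in the list satisfy*

$$
|t_i^\top t_j-G_{ij}|\le\omega\sqrt{G_{ii}G_{jj}}. \tag{9}
$$

*(ii) An APPEND cannot break down if the bordered target matrix $G^+$ satisfies $\lambda(G^+)>M\omega$.*

*Proof.* Put $\nu=2M+K-2$. Since $16\nu+M+1\le33(M+K)$,

$$
\gamma_{16\nu}+\gamma_{M+1}\le\frac{0.825\,\omega}{1-0.0825}\le0.9\,\omega\le0.09. \tag{10}
$$

(i) Let $j$ be the later of the two variables to be appended, allowing $i=j$. Take the end of that APPEND as the first instant and the present as the second. Let $v_i,v_j$ be the extended columns. Since $t_i^\top t_j=(\Theta^\top t_i)^\top(\Theta^\top t_j)$, Lemma 6.1 gives

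$$
|t_i^\top t_j-v_i^\top v_j|\le\gamma_{16\nu}\|v_i\|\|v_j\|.
$$

The intervening UPDATEs contribute the same terms $w_iw_j$ to $v_i^\top v_j$ and to $G_{ij}$. Hence $v_i^\top v_j-G_{ij}$ is exactly the error made when $j$ was appended. By (5) and (6),

$$
|v_i^\top v_j-G_{ij}|\le\gamma_{M+1}\|v_i\|\|v_j\|. \tag{11}
$$

Combining these estimates with (10), we get

$$
|t_i^\top t_j-G_{ij}|\le0.9\,\omega\|v_i\|\|v_j\|. \tag{12}
$$

For $i=j$, (11) gives $\|v_j\|^2\le G_{jj}/0.91\le1.1G_{jj}$. Thus (12) proves (9) on the diagonal, at all times.

For $i\ne j$, apply this diagonal bound to $i$ at the first instant. Adding the terms $w_i^2$ from later UPDATEs gives $\|v_i\|^2\le1.1G_{ii}$. Now (12) proves (9), since $0.9\cdot1.1<1$.

(ii) We adapt the argument of Demmel [4]. Suppose that $\zeta\le0$. Then (5) gives $c\le(1+\gamma_M)\|s\|^2$. Put $c'=\max\{c,\|s\|^2\}$, so that $0\le c'-\|s\|^2\le\omega c'$.

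Let $G'$ be $G^+$ with its last diagonal entry replaced by $c'$. Since $c'\ge c$ and $\lambda(G^+)\le1$, we have $G'\succeq\lambda(G^+)\operatorname{diag}(G')$. Put $Z=[\,T\ \ s\,]$. By (5), (9) and (10),

$$
|(Z^\top Z-G')_{ij}|\le\omega\sqrt{G'_{ii}G'_{jj}}
$$

for all entries. The Cauchy–Schwarz inequality then gives

$$
Z^\top Z\succeq\big(\lambda(G^+)-M\omega\big)\operatorname{diag}(G')\succ0 .
$$

This is impossible, because $Z$ has more columns than rows. ■

The guarantee for the controller follows.

**Theorem 6.3.** *Run Algorithm 1 for any number of samples and any sequence of active sets. Put $K=0$ if the shift is not used. If it is used, assume (3) and put $K=r(N-1)$. Suppose that $\omega=40(n+K)\epsilon\le1/10$. As long as no breakdown has occurred,*

$$
|t_i^\top t_j-H_{ij}|\le1.1\,\omega\sqrt{H_{ii}H_{jj}},\qquad i,j\in\mathcal F, \tag{13}
$$

*and each computed Newton direction satisfies*

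$$
(H_{\mathcal F\mathcal F}+E)p=g,\qquad|E_{ij}|\le1.2\,\omega\sqrt{H_{ii}H_{jj}}. \tag{14}
$$

*If $\lambda(H)>1.1\,n\omega$, a breakdown never occurs.*

*Proof.* A variable survives at most $N-1$ shifts, so Theorem 6.2 applies with $M=n$ and the stated $K$.

Let $i',j'$ be the indices that two variables $i,j$ had when the later one was appended. Repeated use of (4) gives

$$
H_{ij}=H_{i'j'}+\sum w_iw_j,
$$

where the sum runs over the intervening UPDATEs and uses the entries belonging to the two variables. The entry $G_{ij}$ is the same expression with rounded data. Therefore

$$
|G_{ij}-H_{ij}|\le\gamma_2\Big(\sqrt{H_{i'i'}H_{j'j'}}+\sum|w_i||w_j|\Big)\le\gamma_2\sqrt{H_{ii}H_{jj}}. \tag{15}
$$

The last step uses the Cauchy–Schwarz inequality and (4) on the diagonal. Since $\gamma_2\le0.051\,\omega$, estimates (9) and (15) prove (13).

The two substitutions give $(T+\Delta_1)^\top(T+\Delta_2)p=g$ with $|\Delta_1|,|\Delta_2|\le\gamma_n|T|$ entrywise [8, Theorem 8.5]. They add at most

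$$
\gamma_{2n}\|t_i\|\|t_j\|\le0.06\,\omega\sqrt{H_{ii}H_{jj}}
$$

to the error in (13). This proves (14).

Finally, (15) also holds for each bordered target matrix. If $\lambda(H)>1.1\,n\omega$, it yields

$$
\lambda(G^+)\ge\frac{\lambda(H)-n\gamma_2}{1+\gamma_2}>n\omega ,
$$

and Theorem 6.2(ii) excludes breakdown. ■

For the Lyapunov and Riccati weights, $K<n$ and so $\omega<80n\epsilon$. By (14), the residual that PSOI neglects in a Newton step satisfies

$$
\|g-H_{\mathcal F\mathcal F}p\|\le1.2\,\omega\operatorname{tr}(H_{\mathcal F\mathcal F})\|p\|
$$

at every sample, however late.

*Remark 2.* The order $n\epsilon$ cannot be improved, even without deletions. Border $I_m$ with $c=3/2$ and $a=(b,\dots,b)$, where $b$ is the power of two with $b^2\in\{\epsilon/2,\epsilon/4\}$. Every subtraction in the evaluation of $\zeta$ rounds back to $3/2$. Hence $\|t\|^2-c\ge(m/4-3)\epsilon$.

*Remark 3.* The proof of (9) uses nothing about the accuracy of columns other than $t_i$ and $t_j$. Suppose that $T$ is overwritten by an arbitrary triangular matrix with nonzero diagonal. Barring breakdown, (13) still holds for all variables appended afterwards. With shifting, the whole factor has recovered after $N$ samples.

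## 7. Other insertion rules

An *insertion rule* assigns a position $k=\pi(\mathcal F,j)\in\{1,\dots,m+1\}$ to every ordered list $\mathcal F$ of length $m$ and every index $j\notin\mathcal F$. Keeping the list sorted is one example.

We carry out an insertion with the operations of Section 4. After APPEND, the new column is moved to position $k$. Its entries below the diagonal are then annihilated by rotations in the planes $(m,m+1),\dots,(k,k+1)$, in this order. The variables formerly at positions $k,\dots,m$ are said to be *overtaken*. In this section $H$ is a fixed floating-point matrix, and there are no shifts.

**Theorem 7.1.** *(i) Consider any sequence of insertions and deletions that starts with the empty list and in which no variable is overtaken more than $J$ times during one stay. If $\omega=64n(J+1)\epsilon\le1/10$, then, as long as no breakdown has occurred,*

$$
|t_i^\top t_j-H_{ij}|\le\omega\sqrt{H_{ii}H_{jj}},\qquad i,j\in\mathcal F .
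$$

*(ii) Suppose that $\pi(\mathcal F,j)\le|\mathcal F|$ for some $\mathcal F$ and $j$, and let $i$ be the last index of $\mathcal F$. There is an SPD floating-point matrix $H$ with $\kappa(H)<3$ and the following property. Starting from the exact factor of $H_{\mathcal F\mathcal F}$, insert and delete $j$ alternately. After $J\le1/(16\epsilon)$ such cycles,*

$$
\|t_i\|^2-H_{ii}\ge2J\epsilon\,H_{ii}.
$$

*At $J=1/(16\epsilon)$, the relative error exceeds 15%.*

*Proof.* (i) Fix two variables, possibly equal, and start just after the APPEND of the later one. The only insertions whose rotations act on their columns are that variable's own insertion and those that overtake the rear variable of the pair. There are at most $J+1$ of these, each with fewer than $n$ rotations.

Each is followed by a period in which all insertions occur behind both variables. Such insertions rotate only rows below both diagonal entries, so the proof of Lemma 6.1 applies in that period, with at most $2n$ stages.

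Composing the estimates gives (7) for both columns, with a common $\Theta$ and $\nu=3n(J+1)$. Since $16\nu+n+1\le50n(J+1)$, we again have $\gamma_{16\nu}+\gamma_{n+1}\le0.9\,\omega$. The proof of Theorem 6.2(i) now applies unchanged.

(ii) Let $b=\frac52\sqrt\epsilon$ if $d$ is even and $b=\frac72\sqrt{\epsilon/2}$ if $d$ is odd. Then $b$ is a floating-point number and $6.125\epsilon\le b^2\le6.25\epsilon$. Let $H$ be the identity matrix except for

$$
H_{jj}=1+2\epsilon,\qquad H_{ii}=(13/8)^2,\qquad H_{ij}=H_{ji}=b .
$$

Gershgorin's theorem shows that $H$ is SPD with $\kappa(H)<3$. Write $\mathrm{fl}$ for rounding. We claim that one cycle maps

$$
T=\operatorname{diag}(1,\dots,1,\xi),\qquad 13/8\le\xi\le15/8,
$$

to a matrix of the same form, with $\xi$ increased by $2\epsilon$ or $4\epsilon$.

*Appending $j$.* The only nonzero entry of $s$ is $s_m=\mathrm{fl}(b/\xi)$, and $y:=\mathrm{fl}(s_m^2)$ lies in $(1.7\epsilon,2.4\epsilon)$. The floating-point neighbours of $1$ are $1-\epsilon$ and $1+2\epsilon$. Hence $\zeta=\mathrm{fl}(1+2\epsilon-y)=1$, and the new diagonal entry is $1$.

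*Moving $j$ forward.* The first rotation has the pivot pair $(s_m,1)$. Here $\mathrm{fl}(1+y)=1+2\epsilon$, whose square root rounds to $1$. Thus $\rho=1$, $C=s_m$ and $S=1$. The pair $(\xi,0)$ in column $i$ becomes $(\chi,-\xi)$, where $\chi=\mathrm{fl}(s_m\xi)$ has relative distance at most $\gamma_2$ from $b$. The remaining rotations have pivot pairs $(0,1)$. They are exact signed row exchanges, and they carry $\chi$ up to row $k$.

*Deleting $j$.* All rotations except the last have pivot pairs $(0,\pm1)$. They restore the unit diagonal entries exactly and carry $\pm\chi$ back to row $m$. The last rotation produces

$$
\xi^+=\mathrm{fl}\big(\sqrt\psi\big),\qquad\psi=\mathrm{fl}\big(\mathrm{fl}(\chi^2)+\mathrm{fl}(\xi^2)\big).
$$

The floating-point numbers in $[2,4]$ are spaced by $4\epsilon$, and $6\epsilon<\mathrm{fl}(\chi^2)<7\epsilon$. Therefore

$$
\psi=\mathrm{fl}(\xi^2)+8\epsilon\in[\xi^2+6\epsilon,\ \xi^2+10\epsilon].
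$$

It follows that $(\xi+\epsilon)^2<\psi<(\xi+4\epsilon)^2$. The spacing in $[1,2]$ is $2\epsilon$, so $\xi^+\in\{\xi+2\epsilon,\xi+4\epsilon\}$. This proves the claim.

Initially $\xi=13/8$. By induction, after $J\le1/(16\epsilon)$ cycles,

$$
13/8+2J\epsilon\le\xi\le13/8+4J\epsilon\le15/8 .
$$

Hence $\xi^2-H_{ii}\ge6.5J\epsilon\ge2J\epsilon H_{ii}$. At $J=1/(16\epsilon)$ we have $\xi\ge14/8$, and $(14/13)^2>1.15$. ■

For a sorted list, two variables suffice for this example. In single precision it reaches the 15% error after $2^{20}$ cycles. With one active-set change per 50 ms sample, this takes about 29 hours. A full Newton step in the remaining free variable then leaves more than 13% of its gradient, which the shortcut in PSOI records as zero. With appending, the same cycles leave the factor exact.

*Remark 4.* If a particular order is required, part (i) gives a remedy that works in place. After each update, take the next index in the cyclic order $1,\dots,n$. If it is free, delete and reinsert it. Then $J\le2n$, so the scaled error stays $O(n^2\epsilon)$ under the hypotheses of part (i), at $O(n^2)$ extra flops per update.

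## 8. Conclusion

Barring breakdown, underflow and overflow, a hot-started Cholesky factor can be reused indefinitely if released variables are placed last. Its backward error has the order of a fresh factorization, and for Lyapunov and Riccati terminal weights this remains true when the factor is shifted with the horizon. Every other insertion rule of the kind in Section 7 can drift on a well-conditioned problem.

The results concern the factor and the face solves. We have not analysed rounding errors in the projected line search or the termination of the complete solver. As for a fresh factorization, the sufficient condition against breakdown is conservative, and it fails in single precision for the larger examples of [16]. The bounds (13) and (14) do not require it.
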